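# Recovery Error of Leaky Capped Norm Regularizers without Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

Wangni and Lin stated a geometrically decaying error bound for multi-stage 3D shape recovery with the leaky capped norm regularizer (LCNR). We show that the bound needs no analysis across stages. First, a first-order optimality condition and a two-dimensional Gaussian tail place every stage below the limiting error level. Second, this argument gives a higher success probability and allows correlated rows in the shape bases. Third, we show that the printed theorem is false without three corrections, each of which can be read off its original proof. We prove the corrected theorem in full.

## Introduction

Sparse models recover a 3D shape from one image by fitting its landmarks with a few rotated shape bases. (Zhou et al. 2016) relaxed this task to least squares with spectral norm penalties. (Wangni and Lin 2017), abbreviated WL, reweighted the penalties in stages, following the multi-stage analyses of capped norms in regression (Zhang 2010) and multi-task learning (Gong, Ye, and Zhang 2012). The main result of WL, their Theorem 3, bounds the error after $l+1$ stages by $a^l\mathcal L_0+b/(1-a)$. Its proof derives an oracle inequality from a chi-squared deviation bound, splits the dictionary by three index sets, counts the wrongly weighted bases, and solves a recursion. The later analysis of (Wangni et al. 2018) takes the same route, and we know of no shorter one. We have not examined the text of the related journal article (Wangni et al. 2021).

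In this work, we use only one property of the regularizer: its weights are bounded. The optimality condition of a single stage then gives $\mathcal L_l\le b$ for every $l\ge1$, and all four steps above disappear. The technique is classical. It is the observation that a Lasso solution obeys the Dantzig constraint (Bickel, Ritov, and Tsybakov 2009)(Lounici 2008), and our Theorem 2 is a spectral norm analogue of the second inequality in [(Lounici et al. 2009), Lemma 3.1]. First-order conditions also control the stationary points of non-convex regularizers (Loh and Wainwright 2015). Our contribution is to show that this technique replaces the whole multi-stage argument, and to identify the hypotheses that the theorem needs. No cited result is used in the proofs.

## Leaky Capped $\ell_1$ Norm

For $0<\beta<\alpha$ and $\tau>0$, the LCNR of WL is
$$H(c)=\alpha\sum_i\min(|c_i|,\tau)+\beta\sum_i\max(|c_i|,\tau).$$
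Each stage replaces $H$ by a weighted $\ell_1$ norm, whose weights are the slopes of $H$ at the previous solution. Every weight is therefore $\alpha$ or $\beta$, and is at most $\gamma=\alpha+\beta$.

## Monocular 3D Shape Recovery

Let $B_1,\dots,B_D\in\mathbb R^{3\times p}$ be shape bases whose rows all have squared length $\phi>0$. We stack them vertically into $B\in\mathbb R^{3D\times p}$. We place the unknowns $M_i\in\mathbb R^{2\times3}$ side by side in $M\in\mathbb R^{2\times 3D}$, so that $MB=\sum_iM_iB_i$. The observed 2D shape is
$$Y=\bar MB+\delta,$$
where $\bar M$ is the ground truth and $\delta$ has independent $\mathcal N(0,\sigma^2)$ entries. Writing $\|\cdot\|_2$ for the spectral norm, stage $l+1$ returns any minimizer
$$\hat M^{l+1}\in\arg\min_M\ \frac12\|Y-MB\|_F^2+\sum_{i=1}^D\lambda_i^l\|M_i\|_2.\tag{1}$$
The initial weights are $\lambda_i^0=\beta$. For $l\ge1$, the weight $\lambda_i^l$ is $\alpha$ if $\|\hat M_i^l\|_2\le\tau$, and $\beta$ otherwise. With $\hat M^0$ an arbitrary starting point, the recovery error is
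$$W^l=\bar M-\hat M^l,\qquad \mathcal L_l=\Big(\sum_i\|W_i^l\|_2^2\Big)^{1/2}\le\|W^l\|_F.$$

### Theoretical Analysis

As in WL, $e>0$ is a free parameter. Given a conditioning constant $\kappa>0$, we set
$$a=\frac{\gamma}{\kappa^2\tau},\qquad b=\frac{5\gamma\sqrt D}{\kappa^2},\qquad \varepsilon=2D\exp\Big(-\frac12\big(e-3\ln(1+e/3)\big)\Big).$$

**Assumption 1** *The errors satisfy $\|W^lB\|_F\ge\kappa\|W^l\|_F$ for $l\ge1$.*

This holds, for example, if $BB^T\succeq\kappa^2I$. We use it only at the stage and the noise realization whose error is being bounded.

**Remark 1** Our statement differs from the printed Theorem 3 of WL in three places. Each time we follow what their proof uses. The Appendix shows that the theorem is false if any one correction is omitted.

1. *Noise level.* WL require $\gamma\ge\phi\sqrt{3+e}/2$, with no reference to $\sigma$. They treat the variables in their Eq. (17) as standard normal, which means $\sigma^2=\phi$. Condition (2) below equals theirs in that case, and follows from theirs whenever $\sigma^2\le\phi$.
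2. *The constant $b$.* Dividing their Eq. (32) by $\kappa^2\mathcal L_{l+1}$ gives the $b$ above, while their statement prints $b/\tau$. We also obtain the printed constant when $\tau\le1+\gamma/\kappa^2$.
3. *Conditioning.* WL state an assumption on each basis separately. After their Eq. (31) they use the joint inequality $2\kappa^2\mathcal L_l^2\le\|W^lB\|_F^2$, which does not follow from it. This joint inequality implies Assumption 1 with the same $\kappa$, because $\|X\|_F^2\le2\|X\|_2^2$ for $X\in\mathbb R^{2\times3}$.

**Theorem 2** *Suppose that*
$$\gamma\ge\frac\sigma2\sqrt{\phi(3+e)}.\tag{2}$$
*With probability at least $1-3D\exp(-2-2e/3)$, all stages $l\ge1$ satisfy*
$$\|W^lBB^T\|_F\le5\gamma\sqrt D.\tag{3}$$

**Proof.** Let $G_i=(Y-\hat M^lB)B_i^T$. Adding $tG_i$ to $\hat M_i^l$, with $t>0$, changes the loss in Eq. (1) by $-t\|G_i\|_F^2+O(t^2)$. It raises the penalty by at most $t\lambda_i^{l-1}\|G_i\|_F$. Since $\hat M^l$ is a minimizer, letting $t\to0$ gives $\|G_i\|_F\le\lambda_i^{l-1}$. As $Y-\hat M^lB=W^lB+\delta$, we obtain
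$$\|W^lBB^T+\delta B^T\|_F\le\sqrt D\,\max_i\lambda_i^{l-1}\le\gamma\sqrt D.\tag{4}$$

Each of the $3D$ columns $g$ of $\delta B^T$ has law $\mathcal N(0,\sigma^2\phi I_2)$. Integrating in polar coordinates and using (2),
$$\Pr\Big(\|g\|^2>\frac{16\gamma^2}{3}\Big)=\exp\Big(-\frac{8\gamma^2}{3\sigma^2\phi}\Big)\le\exp\Big(-2-\frac{2e}3\Big).$$
By the union bound, $\|\delta B^T\|_F\le4\gamma\sqrt D$ with the stated probability. This event does not depend on $l$, and on it Eq. (4) gives Eq. (3). ∎

**Theorem 3** *Under Assumption 1 and condition (2), with probability at least $1-3D\exp(-2-2e/3)\ge1-\varepsilon$,*
$$\mathcal L_l\le b\qquad\text{for all }l\ge1.\tag{5}$$
*In particular, if $\tau>\gamma/\kappa^2$, then on the same event*
$$\mathcal L_{l+1}\le a^l\mathcal L_0+\frac b{1-a}\qquad\text{for all }l\ge0.\tag{6}$$
*If also $\tau\le1+\gamma/\kappa^2$, then Eq. (6) holds with $b/\tau$ in place of $b$.*

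**Proof.** On the event of Theorem 2, Assumption 1 and the Cauchy-Schwarz inequality give
$$\kappa^2\|W^l\|_F^2\le\|W^lB\|_F^2=\langle W^l,W^lBB^T\rangle\le5\gamma\sqrt D\,\|W^l\|_F.$$
Hence $\mathcal L_l\le\|W^l\|_F\le b$. Eq. (6) follows from $0<a<1$, and the last claim follows from $\tau(1-a)=\tau-\gamma/\kappa^2\le1$. The probabilities compare as stated because $3\exp(-2)<2$ and $2e/3>\frac12(e-3\ln(1+e/3))$. ∎

**Remark 2** Eq. (5) holds from the first stage, for every threshold, and for any rule that picks weights in $(0,\gamma]$. The geometric term in Eq. (6) therefore gives no evidence that later stages improve on the first.

**Remark 3** If $B$ has dependent rows, as it does when $3D>p$, then $\bar MB$ does not determine $\bar M$, and Assumption 1 can fail. Theorem 2 does not use that assumption and still controls the identifiable part of the error. Let $P=BB^T(BB^T)^+$ be the projector onto the column space of $B$, and let $\kappa_+$ be the least nonzero singular value of $B$. Multiplying $W^lBB^T$ by the pseudoinverse $(BB^T)^+$ and using Eq. (3) gives
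$$\|W^lP\|_F\le5\gamma\sqrt D/\kappa_+^2.$$
The left side is the Frobenius distance from $\hat M^l$ to $\{M: MB=\bar MB\}$.

## Conclusion

We proved the corrected recovery bound for LCNR from one optimality condition, one union bound and the Cauchy-Schwarz inequality. The result has no transient term, controls the larger Frobenius error, and holds for all stages at once with a higher probability than originally claimed.

## References

Bickel, P. J.; Ritov, Y.; and Tsybakov, A. B. 2009. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics* 37. arXiv:0801.1095.

Gong, P.; Ye, J.; and Zhang, C. 2012. Multi-stage multi-task feature learning. arXiv:1210.5806.

Loh, P.-L., and Wainwright, M. J. 2015. Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *JMLR* 16. arXiv:1305.2436.

Lounici, K. 2008. Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. arXiv:0801.4610.

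Lounici, K.; Pontil, M.; Tsybakov, A. B.; and van de Geer, S. 2009. Taking advantage of sparsity in multi-task learning. arXiv:0903.1468.

Wangni, J., and Lin, D. 2017. Learning sparse visual representations with leaky capped norm regularizers. arXiv:1711.02857.

Wangni, J.; Lin, D.; Liu, J.; Daniilidis, K.; and Shi, J. 2018. Monocular 3D pose recovery via nonconvex sparsity with theoretical analysis. arXiv:1812.11295.

Wangni, J.; Lin, D.; Liu, J.; Daniilidis, K.; and Shi, J. 2021. Towards statistically provable geometric 3D human pose recovery. *SIAM Journal on Imaging Sciences* 14(1):246–270.

Zhang, T. 2010. Analysis of multi-stage convex relaxation for sparse regularization. *JMLR* 11.

Zhou, X.; Zhu, M.; Leonardos, S.; and Daniilidis, K. 2016. Sparse representation for 3D shape estimation: A convex relaxation approach. arXiv:1509.04309.

# Appendix

We show that each correction in Remark 1 is needed even when the other two are made. The proofs above do not depend on these examples.

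Throughout, $\bar M=0$, $\phi=1$, $\gamma=\sqrt{3+e}/2$, and $B$ is square and invertible with $B_iB_i^T=I_3$. Then $\|XB_i\|_F=\|X\|_F\ge\|X\|_\star/\sqrt2$ for $X\in\mathbb R^{2\times3}$, where $\|\cdot\|_\star$ is the nuclear norm. So the per-basis assumption of WL holds, with their choice $Z=\bar M_iB_i=0$. The examples work for every fixed $\kappa\in(0,1]$, which covers the normalizations of both their Eq. (12) and their Eq. (31).

If $\mu$ is the least eigenvalue of $BB^T$, the deterministic Eq. (4) gives
$$\|\hat M^l-\delta B^{-1}\|_F\le\frac{\sqrt D}{\mu}\max_i\lambda_i^{l-1}.\tag{7}$$
We call $b/(1-a)$ the corrected limit and $b/(\tau-\gamma/\kappa^2)$ the printed limit. Since $a^l\mathcal L_0\to0$, it suffices to show that $\inf_{l\ge1}\mathcal L_l$ exceeds the relevant limit with probability greater than $\varepsilon$. The claim then fails at every sufficiently late stage.

**Noise level.** Take $D=1$ and $B=I_3$. Assumption 1 holds, and Eq. (7) gives
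$$\mathcal L_l\ge|\delta_{11}|-\gamma\qquad\text{for all }l\ge1.\tag{8}$$
Fix $e$ with $\varepsilon<1$, and fix $\tau>\gamma/\kappa^2$. Neither limit depends on $\sigma$, so as $\sigma\to\infty$ the right side exceeds both with probability tending to one.

**The constant $b$.** Keep $D=1$ and $B=I_3$, and take $\sigma=1$, so that (2) holds. As $e\to\infty$,
$$\Pr(|\delta_{11}|>\gamma+1)\ge\frac{\exp(-(\gamma+2)^2/2)}{\sqrt{2\pi}}=\exp\big(-e/8-O(\sqrt e)\big),$$
while $\varepsilon=\exp(-e/2+O(\ln e))$. Fix $e$ so large that this probability exceeds $\varepsilon$. By Eq. (8), $\inf_{l\ge1}\mathcal L_l>1$ with probability greater than $\varepsilon$, whatever $\tau$ is. The printed limit is below $1$ for large $\tau$.

**Conditioning.** Take $\sigma=1$ and $D=33$. Fix $e$ with $\varepsilon<1/2$, fix $\tau>\gamma/\kappa^2$, and let $K$ exceed $\tau$ and both limits. For $0<\rho<1/32$, let
$$B=\big((1+\rho)I_{33}-\rho\mathbf 1\mathbf 1^T\big)^{1/2}\otimes I_3.$$
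Then $B_iB_i^T=I_3$ and $\mu=1-32\rho$. The rows of $\delta B^{-1}$ have covariance $(BB^T)^{-1}$, so each entry is a centered Gaussian of variance at least $1/(33\mu)$. Choose $\rho$ so close to $1/32$ that, with probability above $1/2$, every block of $\delta B^{-1}$ has spectral norm above $K+1$. Then choose $0<\beta<\min(\gamma/2,\mu/\sqrt D)$ and $\alpha=\gamma-\beta$.

On this event, Eq. (7) shows that a stage with all weights equal to $\beta$ returns $\|\hat M_i^l\|_2>K>\tau$ for every $i$. The next weights are again all $\beta$. By induction, $\mathcal L_l>K$ for all $l\ge1$.

This dictionary also satisfies the restricted eigenvalue condition of (Lounici et al. 2009) for one active block, uniformly in $\rho$. Indeed, if $\sum_{i\ne j}\|X_i\|_F\le3\|X_j\|_F$ for some $j$, then
$$\|XB\|_F^2=(1+\rho)\|X\|_F^2-\rho\Big\|\sum_iX_i\Big\|_F^2\ge(1-16\rho)\|X\|_F^2\ge\tfrac12\|X\|_F^2.$$
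Reading the assumption of WL as that condition therefore does not rescue the printed statement.
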